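# Minimax Rates for Online Learning with Infinitely Many Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for changing environments are built from *sleeping* experts, which give advice at some time steps and are judged on those steps only. The standard regret bounds pay for describing when the comparator is awake, which makes them vacuous for rich classes of experts. This paper determines, up to logarithmic factors, the minimax regret of every class of sleeping experts with finitely many actions and adversarial contexts. Over $T$ steps the regret is either zero, $\sqrt T$ up to a power of $\log T$, or at least $T/6$. The same trichotomy holds with bandit feedback. No fixed power of $\log T$ suffices: for every integer $j\ge0$ some class has minimax regret $\Theta(\sqrt{T\log^jT})$. We also show that a learnable class need not admit a strongly-adaptive algorithm, even with full information. The worst-case price of strong adaptivity is $T^{1/6}$ up to logarithmic factors.

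## 1 Introduction

A prediction rule is often useful only in particular circumstances. A trading rule may work during one market regime, and a recommendation rule for one group of customers. Sleeping experts [5, 12] model such rules, and they underlie the algorithm CBCE of Jun, Orabona, Wright and Willett [16]. CBCE attaches a sleeping expert to each of a collection of time intervals and combines these experts by a coin-betting method called Sleeping CB. One would like to handle much richer descriptions of the circumstances in the same way. We ask what regret is then possible.

Let $\mathcal X$ be any set of contexts and $[K]:=\{1,\dots,K\}$ a set of $K\ge2$ actions. A sleeping expert is a map $h:\mathcal X\to[K]\cup\{\star\}$, where $\star$ means asleep. Let $\mathcal H$ be a nonempty class of such maps. Figure 1 gives the protocol.

> The environment fixes contexts $x_t\in\mathcal X$ and losses $\ell_t\in[0,1]^K$. For $t=1,\dots,T$:
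> - The learner sees $x_t$ and draws an action $a_t$.
> - The learner pays $\ell_t(a_t)$.
> - It observes $\ell_t$ (*full information*) or only $\ell_t(a_t)$ (*bandit feedback*).
>
> **Figure 1:** Protocol for sleeping experts.

The regret against $h$ on an interval $I\subseteq[T]$ is
$$
R_I(h):=\mathbb E\sum_{t\in I:\ h(x_t)\ne\star}\big(\ell_t(a_t)-\ell_t(h(x_t))\big).
$$
The minimax regret $V_T(\mathcal H)$ is the infimum over full-information learners of the supremum of $R_{[T]}(h)$ over sequences and $h\in\mathcal H$. Its bandit analogue is $V_T^{\rm b}(\mathcal H)\ge V_T(\mathcal H)$. Throughout, $T\ge2$ and $\Lambda:=\lceil\log_2T\rceil$.

For $N$ experts, Sleeping CB has regret $O(\sqrt{S\log(NT)})$ against an expert that is awake $S$ times; see also [7, 18]. For infinite binary classes that never sleep, the regret is $\Theta(\sqrt T)$ when the Littlestone dimension is finite and positive, and linear when it is infinite [17, 4, 1]. Infinite sleeping classes arise in multi-group learning [6], where an expert pairs a hypothesis with a group. The bounds of Deng, Hsu and Liu [10] and Okoroafor [19] for infinite classes assume finite VC dimension and smoothed or independent contexts. These approaches all require the family of awake sets to be simple. Table 1 compares them with ours.

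| Class | Contexts | Regret |
|---|---|---|
| $N$ sleeping experts [16] | adversarial | $O(\sqrt{S\log(NT)})$ |
| binary, never asleep, finite Littlestone dimension [4, 1] | adversarial | $O(\sqrt T)$ |
| groups and hypotheses of finite VC dimension [10, 19] | smoothed or independent | $\tilde O(\sqrt T)$ |
| every class with sublinear regret (ours) | adversarial | $\tilde O(\sqrt T)$, also for bandits |
| the class $\mathcal H_k$ of Section 5 (ours) | adversarial | $\Theta(\sqrt{T\log^{k-1}T})$ |

**Table 1:** Regret bounds. Constants and logarithmic factors may depend on the class.

We introduce a combinatorial parameter $d$, the *dissent dimension* of $\mathcal H$. Our main result (Theorem 6) is that
$$
V_T^{\rm b}(\mathcal H)\le K\sqrt{T\,(20\Lambda)^{d+1}}.
$$
If $d$ is infinite, then $V_T(\mathcal H)\ge T/6$ for all $T$. Hence a full-information learner that beats $T/6$ at a single horizon certifies that $\tilde O(\sqrt T)$ regret is possible with bandit feedback. No class has a rate such as $T^{2/3}$ or $T/\log T$. The awake sets of a class with finite $d$ may have infinite VC dimension.

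The dimension must appear in the exponent of the logarithm. We give classes with $d\le k+1$ whose minimax regret is exactly of order $\sqrt{T\log^{k-1}T}$ (Theorem 8). Sleeping experts therefore have infinitely many distinct sublinear rates, whereas nontrivial binary classes that never sleep have one.

Finally, we return to changing environments. Meta algorithms [9, 16] turn $\sqrt T$ static regret into $\tilde O(\sqrt{|I|})$ regret on every interval $I$. For sleeping regret this is impossible in general. A factor $T^{1/6}$ must be lost, and periodic restarting loses no more, up to logarithms (Theorem 9).

The main new tool is Lemma 5. It says that the time steps at which some expert is likely to oppose an action cannot also make it very hard to predict whether an expert recommends that action. We combine it with minimax duality, as in [8], and with the information-ratio method of Russo and Van Roy [20].

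Several other theories of learnability are related. For partial concept classes [2], an undefined value counts as an error of the comparator, whereas here it removes the step from the comparison. The mutual Littlestone dimension [15] also involves two classes, but requires both to shatter the tree. Online learning without uniform convergence is known for infinite label sets [13]; our examples have two actions.

## 2 Infinite Classes of Sleeping Experts

**Dissent Dimension.** For an action $b$ and an expert $h$, let
$$
A_b(h):=\{x:h(x)\notin\{b,\star\}\},\qquad B_b(h):=\{x:h(x)=b\}.
$$
We say that $h$ *dissents* from $b$ on $A_b(h)$. Let $\mathcal A_b$ and $\mathcal B_b$ be the families of these sets as $h$ ranges over $\mathcal H$.

**Definition 1** (Dissent dimension). A *dissent tree* is a complete ternary tree whose internal nodes are labeled by contexts. The three edges leaving a node labeled $x$ carry the constraints
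$$
x\in A,\qquad x\in B,\qquad x\notin B. \tag{1}
$$
A pair of set families $(\mathcal A,\mathcal B)$ *shatters* the tree if the constraints on each root-to-leaf path are satisfied by some $(A,B)\in\mathcal A\times\mathcal B$. Let $\dim(\mathcal A,\mathcal B)$ be the supremum of the depths of shattered trees, or $-1$ if either family is empty. Set
$$
d(\mathcal H):=\max_{b\in[K]}\dim(\mathcal A_b,\mathcal B_b).
$$

The Littlestone dimension of $\mathcal B$ equals $\dim(\{\mathcal X\},\mathcal B)$ and is an upper bound on $\dim(\mathcal A,\mathcal B)$. We have $d(\mathcal H)\ge1$ exactly when two experts advise different actions at some context.

We will use the following *reduction property*. If $\dim(\mathcal A,\mathcal B)\le d$, then for every $x$, imposing one of the three constraints (1) leaves a pair of dimension at most $d-1$. Otherwise three trees of depth $d$ could be joined under $x$.

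**Two Loss Vectors.** In lower bounds we let $p_t$ be the marginal law of $a_t$. It is determined by $x_1,\dots,x_t$ and $\ell_1,\dots,\ell_{t-1}$, so a hard sequence can be built step by step with knowledge of $p_t$.

Fix an action $b$. Let $\ell^{+}$ give loss 1 to $b$ and loss 0 to the other actions, and let $\ell^-:=\mathbf 1-\ell^+$. The *sign* of $h$ at $x$ is $+$ on $A_b(h)$, $-$ on $B_b(h)$, and $0$ elsewhere. Under $\ell^{\pm}$, with $p:=p_t(b)$, the one-step regret against $h$ is
$$
\pm p\ \text{ for sign }+,\qquad \pm(p-1)\ \text{ for sign }-,\qquad 0\ \text{ for sign }0. \tag{2}
$$

**Lemma 2.** *If $f(x)$ and $g(x)$ are different actions, then against any learner, $n$ repetitions of $x$ can force regret at least $\sqrt{n/8}$ against $f$ or $g$.*

*Proof.* Take $b=g(x)$ and losses $\ell^{y_t}$ with independent uniform signs $y_t$. By (2), the sum of the two regrets has mean zero and their difference is $\sum_ty_t$. By Khintchine's inequality, their maximum has mean $\frac12\mathbb E|\sum_ty_t|\ge\frac12\sqrt{n/2}$. ∎

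**Reduction to Priors.** An *instance* consists of a sequence $(x_t,\ell_t)_{t\le T}$, an expert $h\in\mathcal H$ and an interval $I$. Its regret is $R_I(h)$. A *prior* is a finitely supported distribution on instances.

**Lemma 3.** *Suppose that for every prior some bandit learner has average regret at most $R$. Then one bandit learner has regret at most $R$ on every instance.*

*Proof.* A learner assigns a distribution on $[K]$ to each finite history. The learners thus form a product of simplices, which is compact. The regret on a fixed instance is a polynomial in finitely many coordinates, so the learners with regret at most $R$ on it form a closed set. By compactness, it suffices to treat finitely many instances.

These instances generate finitely many histories, and hence finitely many deterministic learners. The minimax theorem gives a mixture of deterministic learners with regret at most $R$ on each instance. Conditioning the mixture on the history gives a learner with the same law of actions. ∎

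## 3 Posterior Sampling Meets Sleeping Experts

Draw the instance from a prior. Let $O_t:=(a_t,\ell_t(a_t))$, and let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and $O_1,\dots,O_{t-1}$. Define
$$
Y_{t,b}:=\mathbf 1\{t\in I,\ h(x_t)=b\},\qquad m_{t,b}:=\mathbb E[Y_{t,b}\mid\mathcal F_t],\qquad m_t:=\sum_bm_{t,b}.
$$
The algorithm **Sleeping PS** plays $b$ with probability $m_{t,b}/m_t$, and plays arbitrarily if $m_t=0$. It samples the advice of the comparator from the posterior, conditioned on the comparator being awake.

The next lemma charges the information about the advice $b$ only against the steps at which the comparator *dissents* from $b$. We write $H$ for entropy in nats.

**Lemma 4** (Regret of Sleeping PS). *For each action $b$, let each step $t$ have a level $j_{t,b}\in\{0,\dots,\Lambda\}$ determined by $x_1,\dots,x_t$. Let $Z_{b,j}$ be a function of the instance such that, whenever $j_{t,b}=j$, the bit $Y_{t,b}$ is determined by $Z_{b,j}$ and $x_1,\dots,x_t$. Let*
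$$
D_{b,j}:=\mathbb E\,\big|\{t:\ j_{t,b}=j,\ x_t\in A_b(h)\}\big|.
$$
*Then the average regret of Sleeping PS is at most $\sum_{b,j}\sqrt{D_{b,j}H(Z_{b,j})/2}$.*

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$. We may assume $m>0$. Put $q_a:=m_a/m$, and let $a$ and $b$ range over actions of positive probability. Define
$$
\Delta_{b,a}:=\mathbb E[\ell(a)\mid Y_b=1]-\mathbb E[\ell(a)].
$$
The action is conditionally independent of the instance, and $\sum_bm_b(q_a-\mathbf 1\{a=b\})=0$ for every $a$. The expected one-step regret therefore equals
$$
\sum_bm_b\sum_a\big(q_a-\mathbf 1\{a=b\}\big)\Delta_{b,a}.
$$
We have $\sum_a(q_a-\mathbf 1\{a=b\})^2/q_a=(m-m_b)/m_b$. By Cauchy–Schwarz, the $b$-th term is at most
$$
\Big((m-m_b)\,m_b\sum_aq_a\Delta_{b,a}^2\Big)^{1/2}.
$$
Let $\mathsf I_t$ denote mutual information under the conditional law given $\mathcal F_t$. Losses lie in $[0,1]$, so Pinsker's inequality gives
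$$
\mathsf I_t(Y_b;O)\ \ge\ m_b\sum_aq_a\,\mathrm{KL}\big(\mathrm{law}(\ell(a)\mid Y_b=1)\,\big\|\,\mathrm{law}(\ell(a))\big)\ \ge\ 2m_b\sum_aq_a\Delta_{b,a}^2.
$$
When $j_{t,b}=j$, data processing gives $\mathsf I_t(Y_{t,b};O_t)\le\mathsf I_t(Z_{b,j};O_t)$. The total regret is thus at most
$$
\sum_{b,j}\mathbb E\sum_t\mathbf 1\{j_{t,b}=j\}\sqrt{(m_t-m_{t,b})\,\mathsf I_t(Z_{b,j};O_t)/2}.
$$
Now $\mathbb E\sum_t\mathbf 1\{j_{t,b}=j\}(m_t-m_{t,b})\le D_{b,j}$. Also,
$$
\mathbb E\,\mathsf I_t(Z_{b,j};O_t)=H(Z_{b,j}\mid\mathcal F_t)-H(Z_{b,j}\mid\mathcal F_t,O_t).
$$
Since $\mathcal F_{t+1}$ determines $\mathcal F_t$ and $O_t$, these terms sum to at most $H(Z_{b,j})$. A second application of Cauchy–Schwarz completes the proof. ∎

## 4 Coping with an Arbitrary Class by Sleeping PS

To use Lemma 4, we need levels on which the product of dissent and entropy is about $T$. We obtain them from an inequality for measures on a tree.

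Fix a finite set $X\subseteq\mathcal X$. A *path* is an element $\omega\in X^T$, and a *node* $v$ is a nonempty prefix of a path. We write $x_v$ for the last entry of $v$ and $\preceq$ for the prefix order. All measures below are finitely supported, on paths or on pairs (path, set). For such a measure $\nu$, let $\nu(v)$ be the mass of $\{\omega\succeq v\}$ and $|\nu|$ the total mass. We say that $\nu$ is *dominated* by a measure $P$ on paths if its path marginal is at most $P$.

Fix a set $M$ of *marked* nodes. The *record* of a set $B$ at $v$ is the list of bits $\mathbf 1_B(x_u)$ over marked nodes $u\prec v$. For measures $\alpha$ on $X^T\times\mathcal A$ and $\beta$ on $X^T\times\mathcal B$, define
$$
\begin{aligned}
\mathrm{hit}_\alpha(v)&:=\alpha\{(\omega,A):\ \omega\succeq v,\ x_v\in A\},\\
\mathrm{err}_\beta(v)&:=\sum_{y}\min_{c\in\{0,1\}}\beta\{(\omega,B):\ \omega\succeq v,\ B\text{ has record }y\text{ at }v,\ \mathbf 1_B(x_v)=c\}.
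\end{aligned}
$$
Thus $\mathrm{err}_\beta(v)$ is the mass on which the best guess of $\mathbf 1_B(x_v)$ from the record is wrong. Both quantities scale linearly when the measure is multiplied by a constant.

**Lemma 5** (Dissent limits unpredictability). *Let $\dim(\mathcal A,\mathcal B)\le d$ with $1\le d<\infty$, and let $\alpha$ and $\beta$ be dominated by $P$. Then, omitting nodes with $P(v)=0$,*
$$
\sum_{v\in M}\frac{\mathrm{hit}_\alpha(v)\,\mathrm{err}_\beta(v)}{P(v)}\ \le\ (20\Lambda)^{d-1}|P|. \tag{3}
$$

*Proof.* Let $\Gamma_d$ be the least constant such that the left side is at most $\Gamma_d|P|$ for all pairs of dimension at most $d$ and all admissible $\alpha,\beta,P$. Clearly $\Gamma_d\le T$. A nonzero term exhibits a shattered tree of depth one, so $\Gamma_0=0$. We show that for $d\ge1$,
$$
\Gamma_d\le1+(12\Lambda+6)\Gamma_{d-1}, \tag{4}
$$
which implies (3).

*Step 1: splitting the measures.* A marked node $u$ has *type A* if imposing $x_u\in A$ leaves dimension at most $d-1$. Otherwise it has *type B*. In that case the reduction property gives a bit $c_u$ such that imposing $\mathbf 1_B(x_u)=c_u$ leaves dimension at most $d-1$. Define $\gamma_u$ as follows.

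- For $u$ of type A, restrict $\alpha$ to the pairs $(\omega,A)$ for which $u$ is the first type-A prefix of $\omega$ with $x_u\in A$.
- For $u$ of type B, restrict $\beta$ to the pairs $(\omega,B)$ for which $u$ is the first type-B prefix of $\omega$ with $\mathbf 1_B(x_u)=c_u$.

Measures of the same type have disjoint supports, so $\sum_u|\gamma_u|\le2|P|$.

If $v$ has type A, then
$$
\mathrm{hit}_\alpha(v)=\sum_{u\preceq v\text{ of type A}}\mathrm{hit}_{\gamma_u}(v).
$$
If $v$ has type B, then
$$
\mathrm{err}_\beta(v)\le|\gamma_v|+\sum_{u\prec v\text{ of type B}}\mathrm{err}_{\gamma_u}(v).
$$
Indeed, the record at $v$ determines whether a pair belongs to some $\gamma_u$ with $u\prec v$, and to which one. The records belonging to $u$ contribute exactly $\mathrm{err}_{\gamma_u}(v)$. For the remaining records, taking $c=c_v$ in the minimum gives a total of $|\gamma_v|$.

Let $Q_u$ be the left side of (3), summed only over $v\succeq u$, with $\gamma_u$ in place of $\alpha$ (type A) or of $\beta$ (type B). Since $\mathrm{hit}_\alpha(v)\le P(v)$, the left side of (3) is at most
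$$
|P|+\sum_{u\in M}Q_u. \tag{5}
$$

*Step 2: changing the reference measure.* The direct bound $Q_u\le\Gamma_{d-1}P(u)$ would lose a factor $T$. We instead group the nodes by the density of $\gamma_u$.

Fix $u$ and write $\gamma:=\gamma_u$. Let $\nu$ be the other measure appearing in $Q_u$, that is, $\beta$ for type A and $\alpha$ for type B. Partition the marked nodes $v\succeq u$ with $P(v)>0$ into the sets
$$
N_j:=\{v:\ 2^{-j-1}<\gamma(v)/P(v)\le2^{-j}\}\quad(0\le j<\Lambda),\qquad N_\Lambda:=\{v:\ \gamma(v)/P(v)\le2^{-\Lambda}\}.
$$
Let $\Omega_j$ be the set of paths that pass through $N_j$. Restrict $\gamma$ and $2^{-j}\nu$ to $\Omega_j$. These two measures live on a pair of families of dimension at most $d-1$. They are dominated by
$$
P_j:=(\bar\gamma+2^{-j}P)\big|_{\Omega_j},
$$
where $\bar\gamma$ is the path marginal of $\gamma$.

Let $v\in N_j$. Every path through $v$ lies in $\Omega_j$, so the restriction changes nothing at $v$. Moreover, $P_j(v)\le2\cdot2^{-j}P(v)$. The term of $v$ in $Q_u$ is therefore at most twice its term for the new measures. Hence $N_j$ contributes at most
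$$
2\Gamma_{d-1}|P_j|\le2\Gamma_{d-1}\big(|\gamma|+2^{-j}P(\Omega_j)\big)
$$
to $Q_u$.

For $j<\Lambda$, summing $2^{-j}P(v)<2\gamma(v)$ over the $\preceq$-minimal nodes of $N_j$ gives $2^{-j}P(\Omega_j)\le2|\gamma|$. For $j=\Lambda$, we have $2^{-\Lambda}P(\Omega_\Lambda)\le P(u)/T$. Thus
$$
Q_u\le\Gamma_{d-1}\big((6\Lambda+2)|\gamma_u|+2P(u)/T\big).
$$
Since $\sum_u|\gamma_u|\le2|P|$ and $\sum_uP(u)\le T|P|$, substitution in (5) proves (4). ∎

**Theorem 6** (Regret for finite dissent dimension). *Let $1\le d:=d(\mathcal H)<\infty$. There is a bandit learner such that, for every sequence, every $h\in\mathcal H$ and every interval $I\subseteq[T]$,*
$$
R_I(h)\le K\sqrt{T\,(20\Lambda)^{d+1}}.
$$

*Proof.* By Lemma 3 we may fix a prior. Let $X$ be the set of contexts it uses, and let $P$ be the law of $\omega=(x_1,\dots,x_T)$. Let $\alpha_b$ and $\beta_b$ be the laws of $(\omega,A_b(h))$ and $(\omega,B_b(h))$. Put $\Gamma:=(20\Lambda)^{d-1}$.

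Fix $b$. For $P(v)>0$, let $\delta(v):=\mathrm{hit}_{\alpha_b}(v)/P(v)$ be the probability of dissent from $b$ at $v$. Define
$$
M_j:=\{v:\ 2^{-j-1}<\delta(v)\le2^{-j}\}\quad(0\le j<\Lambda),\qquad M_\Lambda:=\{v:\ \delta(v)\le2^{-\Lambda}\}.
$$
Set $j_{t,b}:=j$ when $(x_1,\dots,x_t)\in M_j$. With $T_j:=\sum_{v\in M_j}P(v)$, we have
$$
\sum_jT_j=T,\qquad D_{b,j}\le2^{-j}T_j.
$$

Take $M_j$ as the marked set. At each marked node, guess $\mathbf 1\{h(x_t)=b\}$ to be the more likely bit given the node and the record. Let $W_j\subseteq[T]$ be the set of steps at which the guess is wrong. For $j<\Lambda$, Lemma 5 gives
$$
\mathbb E|W_j|=\sum_{v\in M_j}\mathrm{err}_{\beta_b}(v)\le2^{j+1}\sum_{v\in M_j}\delta(v)\,\mathrm{err}_{\beta_b}(v)\le2^{j+1}\Gamma.
$$
The final bound also holds for $j=\Lambda$, because $T\le2^\Lambda$.

Following [4], we describe the comparator by its mistakes and set $Z_{b,j}:=(I,W_j)$. A record involves only earlier steps of the same level. Thus $W_j$ and the contexts seen so far recover the bits $\mathbf 1\{h(x_t)=b\}$ on level $j$ one after another, and $Z_{b,j}$ satisfies the hypothesis of Lemma 4.

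Comparing the law of $W_j$ with the distribution $W\mapsto T^{-|W|}(1+1/T)^{-T}$ gives $H(W_j)\le\mathbb E|W_j|\ln T+1$. Also $H(I)\le2\ln T$ and $\ln T\le0.7\Lambda$. Hence
$$
H(Z_{b,j})\le(2^{j+1}\Gamma+2)\ln T+1\le2^{j+2}\Gamma\Lambda.
$$
The factors $2^{\pm j}$ cancel in Lemma 4. The action $b$ contributes at most
$$
\sum_{j=0}^\Lambda\sqrt{2\Gamma\Lambda T_j}\le\sqrt{2\Gamma\Lambda(\Lambda+1)T}\le2\Lambda\sqrt{\Gamma T}.
$$
Summing over $b$ proves the theorem. ∎

**Corollary 7** (Trichotomy). *Let $d:=d(\mathcal H)$. For all $T\ge2$:*

1. *If $d=0$, then $V_T=V_T^{\rm b}=0$.*
2. *If $1\le d<\infty$, then $\sqrt{T/8}\le V_T\le V_T^{\rm b}\le K\sqrt{T(20\Lambda)^{d+1}}$.*
3. *If $d=\infty$, then $T/6\le V_T\le V_T^{\rm b}\le T$.*

*Proof.* If $d=0$, all awake experts agree and the learner follows them. Zero losses show that the value is not negative. The second case combines Lemma 2 and Theorem 6. The third is Lemma 10 in the appendix. ∎

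**Discussion.** For $K=2$, the lower bounds in cases 2 and 3 use only the losses $(0,1)$ and $(1,0)$. They therefore apply to binary multi-group classification with the zero-one loss.

Sleeping CB already suffices for classes that are closed under cyclically shifting the actions. In such a class, the shift of $h$ dissents from $b$ on all of $B_b(h)$. A Littlestone tree for $\mathcal B_b$ then becomes a shattered dissent tree if we reuse each subtree below "$x\in B$" for the edge "$x\in A$". So every $\mathcal B_b$ has Littlestone dimension at most $d$. The construction of [4] yields at most $(T+1)^{Kd}$ simulated experts, one of which reproduces $h$, and Sleeping CB can be run on their restrictions to intervals. The examples in the next section lack this symmetry.

## 5 Hard Environments

Let $G_k$ be the graph on $\mathbb N^k$ in which two distinct points are adjacent when the first coordinate where they differ has an even index. Thus $G_1$ has no edges, and $G_2$ is a disjoint union of infinite cliques, which we call *rows*.

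The class $\mathcal H_k$ has two actions and the vertices of $G_k$ as contexts. For each clique, it has an expert that advises action 1 on the clique and sleeps elsewhere. For each independent set, it has an expert that advises action 2 on the set and sleeps elsewhere. The empty set is allowed. On $T$ independent points these experts show $2^T$ sleeping patterns, so bounds based on counting experts are linear in $T$.

We use three facts.

- For $k\ge2$, $G_k$ is a disjoint union of infinitely many copies of the complement $\bar G_{k-1}$. We call them *components*.
- For any $L$, the graph $\bar G_{k-1}$ splits into $L$ copies of itself, with all edges present between different copies. To see this, split the range of its first coordinate into $L$ infinite sets.
- Complementing a graph amounts to exchanging the two actions.

### 5.1 Every Power of the Logarithm Occurs

**Theorem 8** (Hierarchy of rates). *For every fixed $k\ge1$, we have $d(\mathcal H_k)\le k+1$ and*
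$$
V_T(\mathcal H_k)=\Theta\Big(\sqrt{T\log^{k-1}T}\Big).
$$

*Proof.* Let $\rho_1$ be the largest regret against a clique, and $\rho_2$ the largest regret against an independent set.

*Dimension.* For either $b$, one of $\mathcal A_b,\mathcal B_b$ is the family of cliques and the other is the family of independent sets. Suppose they shatter a tree of depth $k+2$. We walk down it, meeting labels $z_1,\dots,z_{k+2}$. At step $i\le k$, take the edge that puts $z_i$ in the clique if $i$ is odd, and in the independent set if $i$ is even. At step $k+1$, take the edge $z_{k+1}\in B$.

Let $i\le k$ and $n>i$. The node $z_n$ has an outgoing edge of the same kind as the one taken at $z_i$. So $z_i$ and $z_n$ lie in a common clique if $i$ is odd, and in a common independent set if $i$ is even. In both cases they cannot first differ in coordinate $i$. By induction on $i$, they agree in the first $i$ coordinates. Hence $z_{k+2}=z_{k+1}=z_k$, and the edge $z_{k+2}\notin B$ cannot be satisfied.

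*Lower bound.* Let $L,r,s$ be powers of two with $2^{2(k-1)L}\le r\le s$. We claim that, against any learner, the environment can force $\rho_1\ge r$ or $\rho_2\ge s$ within
$$
8(4/L)^{k-1}rs \tag{6}
$$
steps.

For $k=1$, apply Lemma 2 with $n=8r^2$ at each of $s/r$ distinct points. Either one point has regret at least $r$ against action 1, or each has regret at least $r$ against action 2.

For $k\ge2$, put $\theta:=8(4/L)^{k-2}$ and $s_i:=2^{i-L}r/L$ for $i\in[L]$. Then $2^{2(k-2)L}\le s_i\le r/L$. Open a fresh component and split it into $L$ copies. In stage $i=1,\dots,L$, apply the induction hypothesis in the $i$-th copy with the actions exchanged. Within $\theta s_ir/L$ steps, it produces one of two outcomes.

- A clique has regret at least $r/L$. Keep it and go to the next stage.
- An independent set has regret at least $s_i$. Keep it, record a credit $s_i$, and open a fresh component.

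Stop when one component has yielded $L$ cliques or the credits reach $s$. In the first case the union of those cliques is a clique. In the second case the union of the kept independent sets is independent. Different stages use different points, so the regrets add and $\rho_1\ge r$ or $\rho_2\ge s$.

A component whose last stage is $i$ takes at most $2\theta s_ir/L$ steps. These final values $s_i$ sum to less than $s$ before the last component, and so to at most $2s$ in all. The total is at most $4\theta rs/L$ steps, which proves (6).

For large $T$, let $L\ge4$ be the largest power of two not exceeding $\log_2T/(8k)$. Let $r=s$ be the largest power of two for which (6) is at most $T$. Then
$$
r\ge\sqrt{T(L/4)^{k-1}/32}\ge T^{1/4}\ge2^{2kL},
$$
so the claim applies. Padding with zero losses gives $V_T(\mathcal H_k)\ge r$.

*Upper bound.* Let $C_k:=2(2\Lambda+2)^{k-1}$. We claim that if $n\le T$ and $r,s>0$ satisfy $rs\ge C_kn$, then some learner keeps $\rho_1\le r$ and $\rho_2\le s$ throughout the first $n$ steps. The condition is symmetric in $r$ and $s$, so the claim passes to $\bar G_k$. Taking $n=T$ and $r=s$ gives $V_T\le\sqrt{C_kT}$.

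Let $k=1$. If $r<2$, always play action 1. Otherwise put $\eta:=1/r$, and run an asymmetric multiplicative update in the style of [11, 21] separately at each point. The point stores $w\in(0,1]$, initially 1, and plays action 2 with probability $w$. With $y:=\ell(2)-\ell(1)$, it updates to
$$
w':=\min\{1,\ w(1-\eta y)\}.
$$
The one-step regret against action 1 is $wy\le(w-w')/\eta$. This sums to at most $r$, so $\rho_1\le r$.

The one-step regret against action 2 is $-(1-w)y$. The function $\Psi(w):=w-1-\ln w$ is nonnegative and vanishes at 1. Using $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$, we get
$$
\Psi(w')\le\Psi\big(w(1-\eta y)\big)\le\Psi(w)+\eta(1-w)y+\eta^2.
$$
A point visited $n_x$ times thus has regret at most $\eta n_x$ against action 2. Hence $\rho_2\le n/r\le s$.

For $k\ge2$, divide the visits to each component into phases of lengths $1,2,4,\dots$. There are at most $\Lambda+1$ phases. In a phase of length $m$, run a fresh learner for $\bar G_{k-1}$ with targets
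$$
\frac r{\Lambda+1}\qquad\text{and}\qquad\frac{C_{k-1}(\Lambda+1)m}r.
$$
A clique lies in a single component, so $\rho_1\le r$. The lengths of all started phases sum to at most $2n$, so $\rho_2\le2(\Lambda+1)C_{k-1}n/r\le s$. ∎

For fixed $d\ge2$ and $K=2$, the worst rate among classes of dimension at most $d$ therefore lies between $\sqrt{T\log^{d-2}T}$ and $\sqrt{T\log^{d+1}T}$, up to constants.

### 5.2 The Price of Strong Adaptivity

Say that a learner has *price* $c$ if $R_I(h)\le c\sqrt{|I|}$ for all sequences, intervals and experts. For $N$ experts, running Sleeping CB on their restrictions to intervals gives price $O(\sqrt{\log(NT)})$.

**Theorem 9** (Price of strong adaptivity). *Every class of finite dissent dimension has a bandit learner with price $\tilde O(T^{1/6})$. Every full-information learner for $\mathcal H_2$ has price at least $\frac12\lfloor T^{1/3}\rfloor^{1/2}$.*

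*Proof.* We may assume $d\ge1$. Let $\kappa:=K(20\Lambda)^{(d+1)/2}$, and restart the learner of Theorem 6 every $n:=\lceil T^{2/3}\rceil$ steps. If $|I|\le n$, then $I$ meets at most two blocks, and
$$
R_I(h)\le\min\{|I|,\,2\kappa\sqrt n\}\le\sqrt{2\kappa}\,n^{1/4}\sqrt{|I|}.
$$
If $|I|>n$, then $I$ meets at most $3|I|/n$ blocks, and
$$
R_I(h)\le3\kappa|I|/\sqrt n\le3\kappa\sqrt{T/n}\,\sqrt{|I|}.
$$
Both factors are $\tilde O(T^{1/6})$.

For the lower bound, let $m:=\lfloor T^{1/3}\rfloor$. Present $m^2$ rows one after another, with $m$ distinct points from each. Use the loss $(0,1)$ when $p_t(2)\ge\frac12$, and $(1,0)$ otherwise.

If some row receives only the first loss, its clique has regret at least $m/2$ on an interval of length $m$. Otherwise, choose from each row a point that received the second loss. These points form an independent set with regret at least $m^2/2$ on an interval of length $m^3$. In both cases the price is at least $\sqrt m/2$. ∎

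This is consistent with the guarantee of CBCE. A meta algorithm matches a black-box run on a whole interval, whereas sleeping regret requires matching it on the unknown subset where $h$ is awake.

The same construction with $m=\lfloor\sqrt T\rfloor$ rows of $m$ points gives an expert that is awake $m$ times, has zero loss, and has regret at least $m/2$. So neither the awake-time bound nor the first-order bound of Sleeping CB extends to all learnable classes.

## 6 Future Work

Theorem 6 is an existence result obtained by duality, and an efficient learner for general classes remains open. The worst-case bounds for dimension $d$ differ by a factor $\log^{3/2}T$, and we have not optimized the dependence on $K$. We also do not know whether every class with $1\le d<\infty$ has a rate of the exact form $\sqrt{T\log^jT}$. Finally, it remains to identify the classes whose price of strong adaptivity is polylogarithmic.

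## 7 Appendix

### 7.1 Infinite Dimension Forces Linear Regret

A *subtree* of depth 0 of a complete tree is a leaf. A subtree of depth $n+1$ is an internal node together with a subtree of depth $n$ below each of its edges. The last step of the following proof adapts the extraction of thresholds from trees in [14, 3].

**Lemma 10.** *If $d(\mathcal H)=\infty$, then $V_T(\mathcal H)\ge T/6$.*

*Proof.* Fix $b$ with $\dim(\mathcal A_b,\mathcal B_b)=\infty$, and use the signs from Section 2. We consider complete trees with contexts at the internal nodes and pairs of experts $(f,g)$ at the leaves.

Call such a tree *consistent* if, for each edge leaving a node $x$, all leaves below the edge have the same pair of signs at $x$. The edge is then *positive* if the pair contains $+$ but not $-$, *negative* in the opposite case, and *mixed* if it contains both. A node is *good* if two of these three kinds occur among its edges.

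*Good trees suffice.* By (2), a suitable choice of $\ell^\pm$ makes the sum of the one-step regrets against $f$ and $g$ at least $p$ on a positive edge, $1-p$ on a negative edge, and $|2p-1|$ on a mixed edge. The larger of any two of these numbers is at least $1/3$. In a consistent tree of depth $T$ with only good nodes, the environment can therefore gain $1/3$ at each step. It ends at a leaf where one of the two experts has regret at least $T/6$. It remains to find such a tree.

*Making the tree uniform.* Take a very deep shattered dissent tree, with a witnessing pair at each leaf. At any node, $f$ has sign $+$ below the first edge, $g$ has sign $-$ below the second, and $g$ does not have sign $-$ below the third. Subtrees inherit these properties.

There are consistent subtrees of arbitrarily large depth. Indeed, color the leaves by their pair of signs at the root, apply Lemma 11(b) below each edge of the root, and recurse in the three resulting subtrees.

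In a consistent subtree, the first edge of a node is positive or mixed, and the second is negative or mixed. If the node is not good, both carry $(+,-)$, and the third carries $(-,+)$ or $(0,0)$. By Lemma 11(a), we may assume that one of the following holds at all nodes.

1. The node is good. Then we are done.
2. The second and third edges carry $(+,-)$ and $(-,+)$. Replacing each pair $(f,g)$ by $(g,g)$ makes every node good.
3. The second and third edges carry $(+,-)$ and $(0,0)$.

*The third case.* Keep only the second and third edges, and call them *on* and *off*. This gives an arbitrarily deep binary tree $\mathcal T_1$.

Given $\mathcal T_i$ with root $z_i$, let $g_i$ be the second expert of some leaf below the off edge. Color the nodes below the on edge by the sign of $g_i$. By Lemma 11(a), there is a subtree $\mathcal T_{i+1}$ there on which this sign is constant. If $\mathcal T_1$ is deep enough, we can do this $n:=2^T-1$ times while keeping depth at least $T$.

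If the constant sign is ever $+$, replace each pair $(f,g)$ of $\mathcal T_{i+1}$ by $(g_i,g)$. The edges now carry $(+,-)$ and $(+,0)$, so every node is good. If it is ever $-$, use $(f,g_i)$, which gives $(+,-)$ and $(0,-)$.

Otherwise the sign is always 0. Let $(f^*,g_{n+1})$ be the pair at a leaf of $\mathcal T_{n+1}$. Then $f^*$ has sign $+$ at all of $z_1,\dots,z_n$. The expert $g_i$ has sign $-$ at $z_l$ for $l<i$, and sign 0 for $l\ge i$. Binary search over these $2^T$ thresholds gives a tree of depth $T$ with leaves $(f^*,g_i)$. Its edges carry $(+,-)$ and $(+,0)$, so every node is good. ∎

### 7.2 Technical Results

The following Ramsey facts are standard. We include their short proofs.

**Lemma 11.** *Fix $m\ge2$, $q$ and $k$, and take a sufficiently deep complete $m$-ary tree.*

*(a) Every $q$-coloring of its internal nodes has a subtree of depth $k$ whose internal nodes share a color.*

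*(b) Every $q$-coloring of its leaves has a subtree of depth $k$ whose leaves share a color.*

*Proof.* (a) We show by induction that depth $k_1+\dots+k_q$ yields, for some color $c$, a subtree of depth $k_c$ in that color. This is trivial if some $k_c=0$. Otherwise let $c$ be the color of the root, and apply the hypothesis below each edge with $k_c$ reduced by one. Either another color succeeds below some edge, or we join the $m$ subtrees of color $c$ at the root.

(b) In a tree of depth $n$, let $F(n,k)$ be the largest density of a set of leaves that does not contain the leaves of a subtree of depth $k$. Below some edge of the root, such a set contains no subtree of depth $k-1$. Hence
$$
F(n,k)\le\tfrac1mF(n-1,k-1)+\big(1-\tfrac1m\big)F(n-1,k),\qquad F(n,0)=0.
$$
It follows that $F(n,k)\le\Pr[\mathrm{Bin}(n,1/m)<k]$, which is below $1/q$ for large $n$. Apply this to the most frequent color. ∎
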